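# Optimal Composition under Per-Query and Per-Session Differential Privacy Constraints Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composition under multiple differential privacy (DP) constraints is studied in the case where some constraints refer to one query and others to a session of $\ell$ queries. Without session constraints, the optimal guarantee for $k$ queries has a closed form. With them, for every $\ell\ge2$ and $k\ge3$, no algorithm can decide whether a proposed guarantee for $k$ queries is valid. This holds for a fixed list of $\varepsilon$'s and, when $\ell\ge3$, with just one session constraint. The proof encodes Hilbert's tenth problem in a quadratic inequality between privacy profiles, and realizes that inequality within a single binary hypothesis test. On the positive side, the optimal $\delta$ is computable to any prescribed accuracy.

## I. Introduction

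We ask whether the exact composition theorems for multiple DP constraints [1], [2] extend to constraints that describe several queries at once. We show that this extension is undecidable.

### A. Differential Privacy and $f$-DP

**Definition 1** (Differential privacy [3], [4]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(D_0)\in S]\le e^\varepsilon\,\mathbb P[M(D_1)\in S]+\delta$ for every event $S$ and all neighboring databases $D_0,D_1$.

An $f$-DP guarantee [5] collects a possibly infinite family of such constraints in one symmetric trade-off function $f$. A larger $f$ means more privacy. A finite list $(\boldsymbol\varepsilon,\boldsymbol\delta)$ corresponds to a piecewise affine function $f_{\boldsymbol\varepsilon,\boldsymbol\delta}$. The exact guarantee for the adaptive composition of $k$ $f$-DP mechanisms is the tensor power $f^{\otimes k}$.

Suppose that a curator answers every query with an $f$-DP mechanism, but discloses $f$ only through finitely many DP constraints. Some hold per query, and others per session of $\ell$ queries. What follows for $k$ queries?

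**Definition 2** (Composition claim). A composition claim is the statement that every symmetric trade-off function $f$ satisfies
$$f\ge f_{\boldsymbol\varepsilon,\boldsymbol\delta}\ \text{ and }\ f^{\otimes\ell}\ge f_{\boldsymbol\varepsilon',\boldsymbol\delta'}\quad\Longrightarrow\quad f^{\otimes k}\ge f_{\varepsilon'',\delta''}.\tag{1}$$
Every $\delta$ and every $e^\varepsilon$ in a claim is given as a rational number. We write $\delta^\star$ for the least real $\delta''\ge 0$ for which (1) holds.

### B. Composition Theorems

Without session constraints, $\delta^\star$ is known exactly. Kairouz et al. [6] treat one constraint, and Ghazi and Issa [7] add a total variation constraint. Cadir, Najib and Shkel treat two arbitrary constraints [1], and then any number of them [2]. In each case there is a weakest admissible $f$, and one composes it. Murtagh and Vadhan [8] show that exact heterogeneous composition is #P-complete, although it is still given by a finite formula.

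Undecidability is known for a different task, namely verifying the privacy of a given program with loops [9] or of a given labelled Markov chain [10]. Those results concern executions of unbounded length. For loop-free Boolean programs, verification is decidable [11]. A composition claim contains no program, and three queries will suffice for our result.

### C. Our Contributions

Theorem 2 shows that deciding composition claims is $\Pi_1$-complete, that is, equivalent to the non-halting problem, for every $\ell\ge2$ and $k\ge3$. The smallest case is the following question.

> Given finitely many DP constraints on $f$ and on $f\otimes f$, must $f\otimes f\otimes f$ have total variation at most $\delta''$?

For $\ell\ge3$, adding a single session constraint to the setting of [2] is enough. Consequently, no formula of the kind found in [1], [2], [6], [7] exists for $\delta^\star$ (Corollary 1). The main ingredient is Theorem 1, on quadratic inequalities between privacy profiles. Propositions 1 and 2 give the complementary algorithms: $\delta^\star$ can be approximated, and the exact problem is decidable when each query has its own unknown guarantee.

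We draw on three earlier ideas. Hatami and Norine [12] used Hilbert's tenth problem to prove that linear inequalities between graph densities are undecidable. Storing the values of a polynomial in the coefficients of a rational series is classical; see [13]. Bounding a privacy profile by its chords underlies the method of [14].

Section II introduces our tools. Section III states the undecidability theorems, and Section IV gives the algorithms. Section V lists open cases. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Hypothesis Testing and $f$-DP

The trade-off function of a pair $(P_0,P_1)$ maps a bound on the type I error to the least type II error. It is symmetric if it is unchanged when $P_0$ and $P_1$ are swapped. The tensor product corresponds to products of distributions. We have
$$f_{\varepsilon,\delta}(t)=\max\{0,\,1-\delta-e^\varepsilon t,\,e^{-\varepsilon}(1-\delta-t)\},\qquad f_{\boldsymbol\varepsilon,\boldsymbol\delta}=\max_i f_{\varepsilon_i,\delta_i}.$$
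For symmetric $f$, let $\delta_f(\varepsilon)=\sup_S\,(P_0(S)-e^\varepsilon P_1(S))$. Then $f\ge f_{\varepsilon,\delta}$ if and only if $\delta_f(\varepsilon)\le\delta$ [5].

### B. Mixtures of Hypothesis Tests

Conditioning on the absolute log-likelihood ratio represents every symmetric $f$ as a mixture of binary symmetric channels with observed index [15]. Thus $f$ is described by a nondecreasing function $p:[0,1]\to[0,\frac12]$. The observer sees a uniform $U\in[0,1]$ and the true hypothesis flipped with probability $p(U)$.

**Remark 1.** A session constraint need not admit a weakest guarantee. Let $\tau,\tau'$ be independent copies of $1-2p(U)$. Then $\delta_f(0)=\mathbb E\tau$ and $\delta_{f\otimes f}(0)=\mathbb E\max(\tau,\tau')$. Both $f_{\ln7,0}$ and $f_{0,1/2}$ satisfy $\delta_{f\otimes f}(0)\le\frac34$. Any $f\le f_{\ln7,0}$ satisfying this constraint has $\mathbb E\tau\ge\frac34\ge\mathbb E\max(\tau,\tau')$, so $\tau=\frac34$ almost surely. Hence $f=f_{\ln 7,0}$, which does not lie below $f_{0,1/2}$.

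### C. Privacy Loss Measures

Write $[a]$ for the unit mass at $a$, and $\mu\nu$ for the convolution of two measures. For compactly supported finite signed measures on $\mathbb R$, define
$$P(\mu)=\int d\mu,\qquad Q(\mu)=\int e^{-x}\mu(dx),\qquad h_\mu(t)=\int(1-e^{t-x})_+\,\mu(dx),$$
$$\bar\mu(S)=\int_{-S}e^{-x}\mu(dx),\qquad \langle\mu,\nu\rangle=\iint e^{-\max(x,y)}\mu(dx)\,\nu(dy).$$
The maps $P$, $Q$ and $\mu\mapsto\bar\mu$ are multiplicative. The bar is an involution that exchanges $P$ and $Q$. The bracket is an inner product, since
$$\|\mu\|^2:=\langle\mu,\mu\rangle=\int e^{-t}\mu((-\infty,t])^2\,dt.$$

We call $\mu$ *null* if $P(\mu)=Q(\mu)=0$. We call it a *test* if $\mu\ge0$ and $P(\mu)=Q(\mu)=1$. Tests are exactly the laws under $P_0$ of bounded log-likelihood ratios $\ln(dP_0/dP_1)$, and the bar swaps the hypotheses. We use two standard facts [16], [17].

- Symmetric trade-off functions that satisfy some pure DP constraint correspond to tests $F=\bar F$, and $\delta_{f^{\otimes n}}(\varepsilon)=h_{F^n}(\varepsilon)$.
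- A function is the *profile* $h_X$ of a test $X$ if and only if it is convex in $e^t$, equals $1-e^t$ for all sufficiently negative $t$, and vanishes for all large $t$. Its second derivative in $e^t$ is the image of $e^{-x}X(dx)$ under $x\mapsto e^x$.

Let $\mathcal T_w$ be the set of tests supported in $[-w,w]$. Let $R_z=(e^z[z]+[-z])/(1+e^z)$ be randomized response. Put $\mathbb L=\{\ln q:q\in\mathbb Q_{>0}\}$ and $b=\ln2$.

**Lemma 1.**

(a) $h_{\mu\nu}(t)=\int h_\mu(t-y)\,\nu(dy)$ and $h_{\bar\mu}(t)=Q(\mu)-e^tP(\mu)+e^th_\mu(-t)$.

(b) If $\mu$ is supported in $(-\infty,t]$, then $h_\mu(t)=0$. If it is supported in $[t,\infty)$, then $h_\mu(t)=P(\mu)-e^tQ(\mu)$.

(c) $h_{\mu\bar\nu}(0)=P(\mu)Q(\nu)-\langle\mu,\nu\rangle$.

(d) For null $\mu,\nu$, we have $\|\bar\mu\|=\|\mu\|$, $\ |h_\mu(t)|\le e^{t/2}\|\mu\|$ and $|h_{\mu\nu}(t)|\le e^{t/2}\|\mu\|\|\nu\|$.

*Proof.* Parts (a)–(c) hold for unit masses and follow in general by integration. For null $\mu$, part (c) gives $\|\mu\|^2=-h_{\mu\bar\mu}(0)=\|\bar\mu\|^2$. Finally, apply Cauchy–Schwarz to $h_\mu(t)=-e^t\langle\mu,[t]\rangle$ and to $h_{\mu\nu}(t)=-\langle[-t]\mu,\bar\nu\rangle$. ∎

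## III. Undecidability Theorems

### A. Quadratic Inequalities between Privacy Profiles

**Definition 3** (Quadratic expression). Let $X_a\in\mathcal T_{w_a}$ be finitely many variables, with $w_a\in\mathbb L$, and let $X_0=[0]$. A quadratic expression is a rational linear combination of $1$ and of terms $h_{X_aX_{a'}}(t)$ and $h_{X_a\bar X_{a'}}(t)$ with $t\in\mathbb L$. We allow $a=a'$.

**Theorem 1.** There is a fixed list of terms in six variables for which it is $\Pi_1$-hard to decide, from the coefficients, whether the quadratic expression $\Phi$ is everywhere nonnegative. This remains true if $\Phi$ is promised to have a zero.

*Proof outline.* Given an integer polynomial $D$, we place the weights $2^{-|n|}(D(n)^2-1)$, $n\in\mathbb N^r$, at distinct points of a circle. The resulting measure solves a convolution equation with finitely many terms, and it is nonnegative exactly when $D$ has no zero. A squared norm enforces the equation, and a bilinear term looks for a negative weight. The full proof is in Appendix A.

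### B. Composition under Per-Query and Per-Session Constraints

In (1), the hypotheses bound some profile values from above, and a counterexample makes one further value large. The next lemma separates $\Phi$ into parts that can play these two roles.

**Lemma 2.** From a quadratic expression $\Phi$ one can compute variables $X_i\in\mathcal T_{w_i}$ $(i\in I)$, a rational $\gamma$, and quadratic expressions with positive coefficients
$$A_j=\alpha_j\,h_{X_{a_j}X_{a'_j}}(s_j)+\kappa_j\big(h_{X_{\sigma_j}}(0)+h_{X_{\sigma'_j}}(0)\big),\qquad 1\le j\le m,$$
$$B=\beta\sum_{i\in I}h_{X_i\bar X_i}(0)+\sum_{(i,i')\in\mathcal P}\beta_{ii'}\,h_{X_i\bar X_{i'}}(t_{ii'}),$$
such that the following hold for $\Psi=\gamma+\sum_j(A_j-\alpha_j)-B$.

(i) If $\Phi\ge0$ everywhere, then $\Psi\ge0$ everywhere.

(ii) Every value of $\Phi$ is taken by $\Psi$ at a point where $A_j=\alpha_j$ for all $j$.

(iii) $I$ is a disjoint union $I_0\cup I_1$. The sets $\{a_j,a'_j\}$ are distinct two-element subsets of $I_0$. The set $I_1$ consists of the $2m$ distinct indices $\sigma_j,\sigma'_j$ and one more index $o$, with $w_o=0$. Each pair in $\mathcal P$ consists of distinct indices from the same part.

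Apart from $\gamma$ and the coefficients, the output depends only on the list of terms of $\Phi$.

The proof is in Appendix B. We can now state the main result.

**Theorem 2.** Let $\ell\ge2$ and $k\ge3$. There are fixed $\boldsymbol\varepsilon,\boldsymbol\varepsilon',\varepsilon''$ with entries in $\mathbb L$ such that the set of rational $(\boldsymbol\delta,\boldsymbol\delta',\delta'')$ for which the claim (1) is true is $\Pi_1$-complete. If $\ell\ge3$, the list $\boldsymbol\varepsilon'$ has one entry. If $k=3$, then $\varepsilon''=0$.

*Proof outline.* We place the variables of Lemma 2 in distant windows of one privacy loss distribution. The session constraints then measure the $A_j$, and the conclusion measures $B$. An admissible $f$ need not have the intended shape between the windows. We show that any such deviation lowers $\delta_{f^{\otimes k}}(\varepsilon'')$ by at least as much as it can gain from relaxing the session constraints. Hardness is proved in Appendix C. Membership in $\Pi_1$ is part of Proposition 1.

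**Corollary 1.** Fix the parameters of Theorem 2.

(a) The function $(\boldsymbol\delta,\boldsymbol\delta')\mapsto\delta^\star$ is not semialgebraic over $\mathbb Q$. In particular, it has no finite formula made of rational constants, arithmetic operations, roots, maxima and comparisons.

(b) Every false claim has a counterexample that is a mixture of finitely many binary symmetric channels. No computable function of the claim bounds the number of channels needed.

*Proof.* The first-order theory of the ordered field of reals is decidable [18]. A description as in (a) would therefore decide whether $\delta^\star\le\delta''$. Finite counterexamples exist by Proposition 1. For a given $N$, the existence of a counterexample with $N$ channels is a first-order sentence in their weights and crossover probabilities. A computable bound on $N$ would thus decide the claim. ∎

## IV. Methods for Approximation and for Distinct Guarantees

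### A. Approximating the Optimal Guarantee

Call $p$ an *$N$-staircase* if it is nondecreasing, is constant on each interval $(\frac{i-1}N,\frac iN]$, and takes values in $\{0,\frac1{2N},\dots,\frac12\}$. Up to the value at $0$, there are at most $4^N$ staircases. Let $\delta_N$ be the largest value of $\delta_{f^{\otimes k}}(\varepsilon'')$ among those that satisfy the hypotheses of (1). It can be computed in rational arithmetic.

**Proposition 1.** We have $\delta_N\le\delta^\star\le\delta_N+k(1+e^{\varepsilon''})/N$. Hence a claim is false if and only if $\delta_N>\delta''$ for some $N$, and the true claims form a $\Pi_1$ set.

*Proof.* The first inequality is immediate. Let $p$ satisfy the hypotheses. On $(\frac{i-1}N,\frac iN]$, define $p_N$ by rounding $p(i/N)$ up to a multiple of $\frac1{2N}$. Then $p\le p_N\le\frac12$ and $\int(p_N-p)\le1/N$.

The new channel is a post-processing of the old one, so it also satisfies the hypotheses. Under either hypothesis of the test, the two $k$-fold output laws are within total variation distance $k/N$. This proves the second inequality. ∎

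### B. A Separate Guarantee for Each Query

Theorem 2 relies on the same unknown $f$ being used repeatedly.

**Proposition 2.** Suppose we are given $n$ DP constraints, each on a product $\bigotimes_{i\in S}f_i$ for some $S\subseteq\{1,\dots,k\}$. It is decidable whether all symmetric $f_1,\dots,f_k$ that satisfy them have $f_1\otimes\dots\otimes f_k\ge f_{\varepsilon'',\delta''}$.

*Proof.* Fix all functions but $f_i$. The vector of the $n+1$ relevant $\delta$-values is the expectation of a bounded function of the crossover probability of $f_i$. By Carathéodory's theorem, a mixture of $n+2$ channels gives the same vector. Making this replacement for each $i$ in turn reduces the question to a first-order sentence over the reals, and [18] applies. ∎

## V. Concluding Remarks

Exact composition theorems exist for any number of per-query constraints, but one session constraint can make the problem undecidable. The obstruction concerns exact optimality, and our construction uses many constraints with very large $\varepsilon$'s. Useful bounds for short lists remain possible.

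We leave two cases open. The first is $\ell=2$ with a single session constraint. The second is the variant of (1) in which the symmetric guarantee $f$ is replaced by one possibly asymmetric pair of distributions, repeated in the same orientation. Our proof uses symmetry to produce the terms $h_{X\bar X}(0)$.

## Appendix

### A. Proof of Theorem 1

By the Davis–Putnam–Robinson–Matiyasevich theorem [19], there is an integer polynomial $D(x_0,x_1,\dots,x_r)$ for which the set of $x_0\in\mathbb N$ such that $D(x_0,\cdot)$ has no zero in $\mathbb N^r$ is $\Pi_1$-complete. We suppress $x_0$. Let $d$ bound the degree, and put $c(n)=D(n)^2-1$. Then $c(n)<0$ exactly when $D(n)=0$.

*1) The expression.* Let $p_1,\dots,p_r$ be distinct odd primes. Put $y_n=\sum_i n_i\ln p_i$ and $|n|=\sum_i n_i$. By unique factorization, the $y_n$ are distinct modulo $b=\ln 2$. Define the finite signed measures
$$\Gamma=\sum_{n\in\mathbb N^r}c(n)2^{-|n|}[y_n],\qquad U=\prod_{i=1}^r\big([0]-\tfrac12[\ln p_i]\big)^{2d+1},\qquad V=U\Gamma.$$
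The series $\prod_i(1-x_i)^{2d+1}\sum_nc(n)x^n$ is an integer polynomial of degree at most $2d$ in each variable. Hence $V$ has computable rational weights on a fixed finite subset of $\mathbb L$.

Both $U$ and $V$ are supported in $[0,w_*]$, where $w_*=(2d+1)\sum_i\ln p_i$. By the geometric series, $U$ has a convolution inverse of total variation $2^{r(2d+1)}$.

Choose an integer $J$ with $w:=Jb\ge w_*+2b$. The variables are $Z,X_1,\dots,X_4\in\mathcal T_w$ and $Y\in\mathcal T_{4w}$. Put $\mu=X_1-X_2$ and
$$E=U\mu-V(Z-[0])-([0]-[b])(X_3-X_4).$$
This is a null measure supported in $[-w,2w]$.

Let $\eta=3h_{R_b-[0]}$. This function equals $2e^t-1$ on $[-b,0]$, equals $2-e^t$ on $[0,b]$, and vanishes elsewhere. Thus $\eta\ge0$ and $\sum_{j\in\mathbb Z}\eta(t+jb)=1$. Define
$$\tilde g(t)=\sum_{|j|\le2J}h_\mu(t+jb),\qquad \chi(t)=5J\sum_{J\le|j|\le3J}\eta(t+jb),$$
$$\Phi=\int(\tilde g+\chi)(-y)\,Y(dy)+K\big(\|E\|^2+\|Y-R_{4w}\|^2\big),\tag{2}$$
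where the integer $K$ is chosen below. By Lemma 1(a),(c), this is a quadratic expression with a fixed list of terms. It vanishes when $Y=R_{4w}$ and all other variables equal $[0]$.

Write $\operatorname{Per}\psi(t)=\sum_{j\in\mathbb Z}\psi(t+jb)$. Put $g=\operatorname{Per}h_\mu$ and $\zeta=\operatorname{Per}h_{Z-[0]}$. Jensen's inequality gives $h_Z(t)\ge(1-e^t)_+$, so $\zeta\ge0$.

Periodization removes the last term of $E$, and therefore $U*g=V*\zeta+\operatorname{Per}h_E$. These functions are bounded, so we may convolve with $U^{-1}$:
$$g=\Gamma*\zeta+U^{-1}*\operatorname{Per}h_E.\tag{3}$$

*2) If $D$ has no zero, then $\Phi\ge0$.* In this case $\Gamma\ge0$. Lemma 1(b),(d) give $|\operatorname{Per}h_E|\le(3J+1)e^w\|E\|$. By (3), we have $g\ge-C_1\|E\|$ with an explicit constant $C_1$.

There are three ranges to consider.

- For $|t|\le w$, we have $\tilde g=g$ and $\chi\ge0$.
- For $w\le|t|\le3w$, we have $|\tilde g|\le4J+1\le5J=\chi$.
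- For $|t|\ge3w$, we have $\tilde g=0$ and $\chi\ge0$.

The integral in (2) is therefore at least $-C_1\|E\|\,Y([-w,w])$.

The function $y\mapsto\sum_{|j|\le J}\eta(jb-y)$ dominates the indicator of $[-w,w]$ and vanishes at $\pm4w$. By Lemma 1(a),(d),
$$Y([-w,w])\le3\sum_{|j|\le J}h_{(R_b-[0])(Y-R_{4w})}(jb)\le C_2\|Y-R_{4w}\|,$$
with $C_2$ explicit. Taking $K\ge C_1C_2/2$ gives $\Phi\ge0$.

*3) If $D(n_0)=0$, then $\Phi$ takes a negative value.* Let $\Gamma'$ be obtained from $\Gamma$ by reducing its atoms modulo $b$ into $[0,b)$. The measure $\xi=U\Gamma'-V$ is supported in $[0,w_*+b]$, and its image modulo $b$ is zero.

Put $\Omega=\sum_{j\ge0}[jb]\xi$, a locally finite sum. It vanishes to the left of $0$. To the right of $w_*+b$ it agrees with $\sum_{j\in\mathbb Z}[jb]\xi=0$. Thus $\Omega$ is a finite signed measure on $[0,w_*+b]$, and $([0]-[b])\Omega=\xi$.

For $0<z<b/2$ and small $\theta>0$, choose
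$$Z=[0]+\theta(R_z-[0]),\qquad X_1-X_2=\Gamma'(Z-[0]),\qquad X_3-X_4=\Omega(Z-[0]).$$
This is possible because a null measure on $[-w,w]$ of small total variation is a difference of two members of $\mathcal T_w$. Indeed, add to both of its Jordan parts the measure on $\{\pm w\}$ that brings $P$ and $Q$ to $1$. That measure is close to $R_w$, and hence nonnegative.

Now $E=0$, so $g=\Gamma*\zeta$ by (3). Let $t_0\in[0,b)$ be congruent to $y_{n_0}$. We have $0\le\zeta\le\zeta(0)$, and $\zeta$ vanishes at distance more than $z$ from $b\mathbb Z$. By dominated convergence,
$$\frac{g(t_0)}{\zeta(0)}=\sum_nc(n)2^{-|n|}\,\frac{\zeta(t_0-y_n)}{\zeta(0)}\ \longrightarrow\ -2^{-|n_0|}\qquad(z\to0).$$
The ratio does not depend on $\theta$. Fix $z$ such that $g(t_0)<0$.

Let $\pi$ be the measure on $\{\pm4w\}$ with the same $P$ and $Q$ as $[-t_0]$. For small $s>0$, the measure $Y=R_{4w}+s([-t_0]-\pi)$ lies in $\mathcal T_{4w}$. Since $\chi(t_0)=0$ and $\tilde g+\chi$ vanishes at $\pm4w$, we obtain $\Phi=s\,g(t_0)+O(s^2)<0$ for small $s$. ∎

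### B. Proof of Lemma 2

*1) Matching signs with bars.* Write each coefficient of $\Phi$ as a difference of two positive rationals. Then
$$\Phi=\mathrm{const}+\sum_{j=1}^n\pm c_jH_j,\qquad c_j>0,$$
where the list of signed terms does not depend on the coefficients. Each $H_j$ is a bilinear term with some threshold $t_j$.

Let $N=4n+4$. Replace each variable $X_a$, including $X_0$, by copies $X_{a,i}$ of the same width, indexed by $i\in\mathbb Z_N$. These copies form $I_0$. Put $\tilde X_{a,i}=X_{a,i}$ for even $i$, and $\tilde X_{a,i}=\bar X_{a,i}$ for odd $i$. Replace $H_j(X_a,X_{a'})$ by
$$\frac1N\sum_{i\in\mathbb Z_N}H_j(\tilde X_{a,i},\tilde X_{a',i+d_j}).\tag{4}$$
Here $d_j\in\{2j,2j+1\}$ is chosen so that each summand has an even number of bars if its sign is $+$, and an odd number if its sign is $-$. Terms with two barred factors are rewritten by Lemma 1(a) as
$$h_{\bar X\bar X'}(t)=1-e^t+e^th_{XX'}(-t).$$

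Next add $K\Pi$, where $\Pi=\sum_{a,i}\|\tilde X_{a,i}-\tilde X_{a,i+1}\|^2$ and $K$ is an integer with $K\ge N\sum_jc_je^{t_j/2}$. Call the result $\Phi'$. By Lemma 1(c),
$$\|X-\bar X'\|^2=2h_{XX'}(0)-h_{X\bar X}(0)-h_{X'\bar X'}(0).$$
So the positive terms of $\Phi'$ have no bar. Its negative terms are $-\beta\sum_{i\in I_0}h_{X_i\bar X_i}(0)$, with $\beta=2K$, and terms with one bar and two distinct copies. No unordered pair of distinct copies occurs twice, because $1,d_1,\dots,d_n$ are distinct and less than $N/2$.

Let $S_a=\frac1N\sum_i\tilde X_{a,i}\in\mathcal T_{w_a}$ and $\Delta_{a,i}=\tilde X_{a,i}-S_a$. The $\Delta_{a,i}$ are null, sum to zero over $i$, and satisfy $\|\Delta_{a,i}\|^2\le N\Pi$. By bilinearity, (4) equals
$$H_j(S_a,S_{a'})+\frac1N\sum_iH_j(\Delta_{a,i},\Delta_{a',i+d_j}).$$
By Lemma 1(d), the last average has absolute value at most $e^{t_j/2}N\Pi$. Thus $\Phi'\ge\Phi(S)$, with equality when $\tilde X_{a,i}=S_a$ for all $a$ and $i$.

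*2) Slack variables.* For $S,S'\in\mathcal T_b$, let
$$\Lambda(S,S')=2h_S(0)+2h_{S'}(0)-h_{S\bar S}(0)-h_{S'\bar S'}(0)-3h_{S\bar S'}(b).$$
We claim that $\Lambda\ge0$. For $s\in[0,1]$, put $W_s=(1-s)[0]+sR_b$. Direct computation gives
$$h_{W_s}(0)=\frac s3,\qquad h_{W_sW_s}(0)=\frac{2s-s^2}3,\qquad h_{W_sW_{s'}}(b)=\frac{2ss'}9.$$
Hence $\Lambda(W_s,W_{s'})=(s-s')^2/3$.

For general $S$, put $s=3h_S(0)$, which lies in $[0,1]$ by convexity. The profiles of $S$ and $W_s$ agree at $0$ and outside $(-b,b)$. The profile of $W_s$ is affine in $e^t$ on $[-b,0]$ and on $[0,b]$. Thus $h_S\le h_{W_s}$, and also $h_{\bar S}\le h_{W_s}$ by Lemma 1(a). Doing the same for $S'$ and using Lemma 1(a) again gives $\Lambda(S,S')\ge\Lambda(W_s,W_{s'})\ge0$.

List the positive terms of $\Phi'$ as $\alpha_jh_{X_{a_j}X_{a'_j}}(s_j)$, $1\le j\le m$. Introduce variables $X_{\sigma_j},X_{\sigma'_j}\in\mathcal T_b$ and $X_o=[0]$, and set
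$$\Psi=\Phi'+\beta\sum_j\Lambda(X_{\sigma_j},X_{\sigma'_j}).$$
For $i\in\{\sigma_j,\sigma'_j\}$, add $2\alpha_jh_{X_i}(0)$ and subtract the equal quantity $2\alpha_jh_{X_i\bar X_o}(0)$. This puts $\Psi$ in the required form, with $\kappa_j=2\beta+2\alpha_j$. Properties (i) and (iii) follow.

For (ii), let all $\tilde X_{a,i}$ equal the given value of $X_a$, and take $X_{\sigma_j}=X_{\sigma'_j}=W_s$. Then $\Psi=\Phi$ for every choice of $s$. The first term of $A_j$ lies in $[0,\alpha_j]$, and the rest equals $2\kappa_js/3$. Since $2\kappa_j/3\ge\alpha_j$, we can choose $s$ separately for each $j$ so that $A_j=\alpha_j$. ∎

### C. Proof of Theorem 2

Apply Lemma 2 to the expression $\Phi$ of Theorem 1. We construct a claim that is true if and only if $\Phi\ge0$ everywhere.

*1) Sites.* Assign to each $i\in I$ the unit vector $\mathbf e_i\in\mathbb Z^I$. We add *markers*, each of which has a vector and a real offset.

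- If $\ell=2$, the *targets* are $\mathbf z_j=\mathbf e_{a_j}+\mathbf e_{a'_j}$. For each $i\in\{\sigma_j,\sigma'_j\}$, add a marker with vector $\mathbf z_j-\mathbf e_i$ and offset $s_j$.
- If $\ell\ge3$, the only target is $\mathbf 0$. For each $j$, add a marker with vector $-\mathbf e_{a_j}-\mathbf e_{a'_j}-(\ell-3)\mathbf e_o$ and offset $-s_j$. For each $i\in\{\sigma_j,\sigma'_j\}$, add one with vector $-\mathbf e_i-(\ell-2)\mathbf e_o$ and offset $0$.

A *site* $x$ is an index or a marker, and $\mathbf v_x$ denotes its vector. These vectors are distinct and have two further properties.

**(P1)** For $\ell=2$, the pairs of sites summing to $\mathbf z_j$ are $\{a_j,a'_j\}$ and each of $\sigma_j,\sigma'_j$ with its marker. For $\ell\ge3$, a multiset of $\ell$ sites sums to $\mathbf 0$ exactly when it consists of one marker and the $\ell-1$ indices defining that marker.

For $\ell=2$, this holds because the negative coordinate of a marker must be cancelled. For $\ell\ge3$, indices have coordinate sum $1$ and markers have coordinate sum $1-\ell$, so exactly one marker occurs.

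**(P2)** If $(i,i')\in\mathcal P$ and $\mathbf v_x-\mathbf v_{x'}=\mathbf e_i-\mathbf e_{i'}$, then either $(x,x')=(i,i')$ or both $x,x'$ are markers.

We must exclude one marker paired with one index. For $\ell\ge3$, coordinate sums exclude it. For $\ell=2$, it would put one of $i,i'$ in $I_0$ and the other in $I_1$, contrary to Lemma 2(iii).

*2) A family of symmetric tests.* Let $w\in\mathbb L$ be positive and at least as large as all $w_i$, $|s_j|$ and $|t_{ii'}|$. Put $L=4\ell w$.

Number $I$ by $1,2,\dots$, and define a linear map $\varphi:\mathbb Z^I\to L\mathbb Z$ by $\varphi(\mathbf e_i)=(10\ell^2)^iL$. It vanishes on no nonzero vector whose entries are less than $10\ell^2$ in absolute value. So distinctness, (P1) and (P2) persist after applying $\varphi$. Set
$$\rho=L+2\max_x|\varphi(\mathbf v_x)|,\qquad S=2k\rho,\qquad T=4k\ell S,\qquad T_x=T+\varphi(\mathbf v_x).$$

For an index $i$, let $C_i=e^{T_i/2}[T_i]X_i$. For a marker $x$, let $C_x=\omega_x[T_x+\text{offset of }x]$, with a rational $\omega_x>0$ chosen below. Put $C=\sum_xC_x$. For a rational $\lambda\in(0,1]$, also chosen below, let
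$$G_1=[3w]+\lambda\beta[0]+\lambda\sum_{(i,i')\in\mathcal P}\beta_{ii'}\,e^{(T_{i'}-T_i)/2}\,[T_{i'}-T_i-t_{ii'}],$$
$$G=G_1+\bar G_1,\qquad \nu=G+[S]+\overline{[S]}+C+\bar C.$$
The five summands of $\nu$ are supported within $\rho$ of $0,S,-S,T,-T$, respectively.

The number $\theta=1/P(\nu)$ is rational and does not depend on $X=(X_i)$. It lies between its value at $\lambda=1$ and $1$. Since $\nu=\bar\nu$, the measure $F_X=\theta\nu$ is a symmetric test. Let $F_0$ be this test when every $X_i=[0]$.

The *windows* are the intervals $(T_i-w_i,T_i+w_i)$ with $w_i>0$, together with their reflections. By Lemma 1(b), $h_{F_X}=h_{F_0}$ outside the windows.

*3) Profiles of the compositions.* Choose
$$\varepsilon'_j=T_{a_j}+T_{a'_j}+s_j\quad(\ell=2),\qquad \varepsilon'=\ell T\quad(\ell\ge3),\qquad \varepsilon''=(k-3)S.$$
We expand powers of $\nu$ into products. By Lemma 1(b), a product whose support stays on one side of the threshold contributes a quantity independent of $X$. So does a product with no variable. We write "const" for sums of such contributions. They are computable rationals.

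Consider $\nu^\ell$ first. Every session threshold is at least $\ell T-2\rho$. A product with a factor other than $C$ is supported to the left of $(\ell-1)(T+\rho)+S<\ell T-2\rho$.

A product of $\ell$ measures $C_x$ is supported within $\ell w$ of the sum of their $T_x$. As $L>(\ell+1)w$, only the multisets in (P1) can give nonconstant contributions. Each gives a positive multiple of one term of one $A_j$. Each marker occurs in exactly one of these multisets. We can therefore choose the $\omega_x$, independently of $\lambda$, so that
$$h_{\nu^2}(\varepsilon'_j)=\mathrm{const}+r_jA_j\quad(\ell=2),\qquad h_{\nu^\ell}(\varepsilon')=\mathrm{const}+\sum_jA_j\quad(\ell\ge3),\tag{5}$$
where $r_j=2e^{(T_{a_j}+T_{a'_j})/2}/\alpha_j$.

Now consider $\nu^k$. A product of $k$ summands of $\nu$ is supported within $k\rho$ of $qS+q'T$, where $q,q'$ are integers with $|q|+|q'|\le k$. It stays on one side of $\varepsilon''$ unless $q'=0$ and $q=k-3$. The only such product containing variables is $[S]^{k-3}GC\bar C$, which occurs $k(k-1)(k-2)$ times. By Lemma 1(a),
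$$h_{[S]^{k-3}GC\bar C}(\varepsilon'')=h_{GC\bar C}(0)=\mathrm{const}+2h_{G_1C\bar C}(0).$$
We examine the atoms of $G_1$ in turn.

- A product $[3w]C_x\bar C_{x'}$ is supported in a translate of $[w,5w]$ by a multiple of $L\ge8w$. It contributes a constant.
- The atom $\lambda\beta[0]$ gives nonconstant contributions only when $x=x'\in I$, and then $C_x\bar C_x=X_x\bar X_x$.
- For the atom belonging to $(i,i')$, the product is supported within $3w$ of $T_{i'}-T_i+T_x-T_{x'}\in L\mathbb Z$. By (P2), its only nonconstant contribution is $\lambda\beta_{ii'}h_{X_i\bar X_{i'}}(t_{ii'})$.

Therefore
$$h_{\nu^k}(\varepsilon'')=\mathrm{const}+2k(k-1)(k-2)\,\lambda B.\tag{6}$$

*4) The claim.* Let $\boldsymbol\varepsilon$ list the points $0$ and $S$, the positive atoms of $G$, the atoms of the markers, and all $T_i\pm w_i$. Let $\boldsymbol\delta$ list the values of $h_{F_0}$ at these points.

Let $\boldsymbol\delta'$ be $\theta^\ell$ times the right-hand side of (5) evaluated at $A_j=\alpha_j$. Let $\delta''$ be $\theta^k$ times the right-hand side of (6) evaluated at $B=\gamma$.

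All these $\delta$'s are rational. They lie in $[0,1]$, because $\Phi$ has a zero and so, by Lemma 2(ii), some $F_X$ attains them. All the $\varepsilon$'s lie in $\mathbb L$ and depend only on $\ell$, $k$ and the fixed list of terms of $\Phi$.

If $\Phi$ takes a negative value, Lemma 2(ii) gives an $X$ with every $A_j=\alpha_j$ and with $B>\gamma$. Then $F_X$ satisfies the hypotheses and violates the conclusion, so the claim is false.

*5) Reducing an arbitrary $f$ to the family.* Assume from now on that $\Phi\ge0$ everywhere, and let $f$ satisfy the hypotheses. The largest entry of $\boldsymbol\varepsilon$ has $\delta=0$. Hence $f$ corresponds to a symmetric test $F\in\mathcal T_{T+\rho}$.

Between consecutive entries of $\boldsymbol\varepsilon$ that do not enclose a window, $h_{F_0}$ is affine in $e^t$. By convexity, and by Lemma 1(a) for negative $t$,
$$u:=h_{F_0}-h_F\ge0\quad\text{outside the windows.}\tag{7}$$

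The function $\max(h_F,h_{F_0})$ is the profile of a test $F'$. This test is symmetric, because taking maxima preserves the identity $h(t)=1-e^t+e^th(-t)$.

By (7), $h_{F'-F_0}$ vanishes outside the windows. So $F'-F_0$ is supported on the closed windows. On any interval between windows, Lemma 1(b) shows that the part of $F'-F_0$ to the right of that interval is null. Thus its restriction to each closed window is null. It follows that $F'=F_X$ for some $X$ with $X_i\in\mathcal T_{w_i}$.

We now have $h_{F_X}-h_F=u_+$. Telescoping and Lemma 1(a) give, for every $n\ge1$,
$$h_{F_X^n}(t)-h_{F^n}(t)=\sum_{i=0}^{n-1}\int u_+(t-y)\,(F_X^iF^{n-1-i})(dy).\tag{8}$$

*6) Deviations do not help.* Put $\Delta=\sup_{t\ge S}u_+(t)$. The constants $c_1,\dots,c_4>0$ below are computable and do not depend on $f$ or $\lambda$.

Apply (8) with $n=\ell$ at a session threshold. All arguments of $u_+$ are at least $T-(\ell+1)\rho\ge S$. So $F_X$ exceeds each session constraint by at most $\ell\Delta$. By (5) and the lower bound on $\theta$,
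$$\sum_j(A_j-\alpha_j)\le c_1\Delta.$$
Lemma 2(i) then gives $B-\gamma\le c_1\Delta$. By (6),
$$h_{F_X^k}(\varepsilon'')\le\delta''+c_2\lambda\Delta.\tag{9}$$

Next, fix a site $x$. Let $y_x$ be the position of its atom in $F_0$, and let $y_x^-\ge S$ be the preceding atom of $F_0$. Then $y_x-y_x^-\ge L-2w\ge6w$. As measures,
$$F_X^{k-1}\ge\theta^{k-1}[(k-3)S+3w]\,\bar C_x.$$
Every term of (8) is nonnegative. Keeping only $i=k-1$ for $n=k$ gives
$$h_{F_X^k}(\varepsilon'')-h_{F^k}(\varepsilon'')\ \ge\ \theta^{k-1}Q(C_x)\min_{[y_x-4w,\ y_x-2w]}u.\tag{10}$$

On $[y_x^-,y_x]$, the function $u$ is concave in $e^t$. By (7), it is nonnegative on $[y_x^-+w,\,y_x-w]$. The interval in (10) lies in the interior of this last interval.

If a concave function $\psi$ is nonnegative at $z_1$ and $z_2$, and $z_1<z<z_2$, then
$$\psi(z')\le\frac{z'-z_1}{z-z_1}\,\psi(z)\quad(z'\ge z),\qquad \psi(z')\le\frac{z_2-z'}{z_2-z}\,\psi(z)\quad(z'\le z).$$
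Hence the minimum in (10) is at least $c_3\sup_{[y_x^-,y_x]}u_+$.

The intervals $[y_x^-,y_x]$ cover $[S,\max_xy_x]$. Beyond that range $h_{F_0}=0$, so $u_+=0$. Choosing the best site in (10) therefore gives
$$h_{F^k}(\varepsilon'')\le h_{F_X^k}(\varepsilon'')-c_4\Delta.\tag{11}$$

Finally, fix a positive rational $\lambda\le\min(1,c_4/c_2)$. Then (9) and (11) give $h_{F^k}(\varepsilon'')\le\delta''$, so the claim is true. ∎

## References

[1] C. Cadir, S. Najib, and Y. Y. Shkel, "Composition theorems for multiple differential privacy constraints," arXiv:2603.20968, 2026.

[2] C. Cadir, S. Najib, and Y. Y. Shkel, "Hypothesis testing methods for differential privacy compositions," arXiv:2612.06617, 2026.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

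[5] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[6] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, 2017.

[7] E. Ghazi and I. Issa, "Total variation meets differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[8] J. Murtagh and S. Vadhan, "The complexity of computing the optimal composition of differential privacy," arXiv:1507.03113, 2015.

[9] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, and M. Viswanathan, "Deciding differential privacy for programs with finite inputs and outputs," arXiv:1910.04137, 2019.

[10] D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser, "The big-O problem," arXiv:2007.07694, 2020.

[11] M. Gaboardi, K. Nissim, and D. Purser, "The complexity of verifying loop-free programs as differentially private," arXiv:1911.03272, 2019.

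[12] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, 2011.

[13] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[14] V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi, "Connect the dots: Tighter discrete approximations of privacy loss distributions," *Proc. Priv. Enhancing Technol.*, 2022.

[15] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008, ch. 4.

[16] D. M. Sommer, S. Meiser, and E. Mohammadi, "Privacy loss classes: The central limit theorem in differential privacy," *Proc. Priv. Enhancing Technol.*, 2019.

[17] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," in *AISTATS*, 2022.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

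[19] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.
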